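\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Optimal Randomized Strategyproof Ratio for Maxisum Obnoxious Facility Location on General Networks Is 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the placement of one facility on a network with $n$ strategic agents. The facility and the agents may be anywhere on the network, including the interiors of its edges. In the obnoxious model an agent's utility is his distance from the facility, and the planner maximizes the sum of the utilities (the maxisum objective). Locations are private, and the mechanism must be strategyproof in expectation. Ignoring the reports and tossing a coin between two farthest points gives a $2$-approximation. On an interval one can do better, and the best lower bound we know of for any network is the $\frac{2}{\sqrt3}$ of Feigenbaum and Sethuraman.

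We show that, in the worst case over networks and numbers of agents, the coin toss is optimal. For every $n\ge2$ and $\epsilon>0$ there is a network on which no randomized strategyproof mechanism for $n$ agents has a ratio below $2-\frac1n-\epsilon$. We also give a mechanism with ratio $2-\frac{2}{20n+1}$ on every network, so the optimal worst-case ratio is $2-\Theta(\frac1n)$. Finally, we consider the hybrid model, in which some agents want the facility close to them. When each agent may control arbitrarily many locations, its optimal worst-case ratio over networks is exactly $n$.
\end{abstract}

\section{Introduction}

A county that needs a landfill would like to build it far from where people live and work. If it has to ask the residents which places they care about, it should expect them to answer with the outcome in mind. When everyone lives along one road, a lottery between the road's two ends, with odds set by a vote, makes good use of the answers and gives nobody a reason to lie. A road map, however, can have many remote corners. It is then natural to ask whether consulting the residents is still of any use.

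In our setting, $n$ agents are located on a network. A type $1$ agent has utility equal to his distance from the facility. A type $2$ agent has utility equal to the diameter of the network minus that distance. The {\em obnoxious} model has only type $1$ agents, and the {\em hybrid} model has both types. A mechanism maps the agents' reports to a lottery over locations, and it is {\em strategyproof} if no agent can ever raise his expected utility by lying. We measure a mechanism by its approximation ratio for the sum of the utilities.

Approximate mechanism design without money was initiated in \cite{PT}. Cheng, Yu and Zhang \cite{CYZ} introduced the obnoxious model, and gave randomized mechanisms with ratio $\frac32$ on an interval and $2$ on general networks. Feigenbaum and Sethuraman \cite{FS} introduced the hybrid model (see also \cite{ZL}) and a version with several locations per agent. On an interval, they achieved $\frac{23}{13}$ for the hybrid model and $\frac32$ for the obnoxious model with multiple locations, and they proved a lower bound of $\frac{2}{\sqrt3}\approx1.155$. They asked for bounds on other topologies. Later work treats, among other things, $L_p$ objectives on an interval \cite{CLW} and facilities restricted to candidate sites \cite{KV}. We are not aware of a randomized maxisum lower bound above $\frac2{\sqrt3}$ for one obnoxious facility that may be placed anywhere on a network.

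Our lower bounds go through voting with cardinal utilities. They use Hylland's random dictatorship theorem \cite{Hyl,DPS}, together with the standard symmetrization over candidates \cite[Lemma 1]{FM}. Welfare lower bounds for truthful cardinal voting appear in \cite{FM,FTZ}, and voting is related to the location of a desirable facility in \cite{FFG}. Hylland's theorem does not apply to our problem directly, because it assumes unanimity, which an approximately optimal mechanism need not satisfy. Our main step manufactures unanimity. We replace each lottery over a few outcomes by many identical candidates, with multiplicities chosen so that dominated outcomes are almost never selected.

We prove the following for every $n\ge2$, always for the maxisum objective:
\begin{itemize}
\item In the obnoxious model, every network admits a randomized strategyproof mechanism with ratio $2-\frac2{20n+1}$.
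\item In the obnoxious model, no ratio below $2-\frac1n$ is attainable on all networks by randomized strategyproof mechanisms. Hence the constant $2$ of \cite{CYZ} is best possible, and neither of the interval guarantees $\frac32$ and $\frac{23}{13}$ extends to general networks.
\item In the hybrid model with arbitrarily many locations per agent, the best ratio attainable on all networks by randomized strategyproof mechanisms is exactly $n$.
\end{itemize}
The lower bounds allow the mechanism to be tailored to the network, and they assume nothing about it except strategyproofness. The hard networks are finite, but they depend on $n$ and on the desired accuracy, and our proof gives no bound on their size.

\section{Model}

A {\em network} $G$ is a finite connected graph with at least one edge, whose edges are segments of positive length. We identify $G$ with the set of all points on its edges. Let $d$ be the shortest-path distance, and let $D=\max_{y,y'\in G}d(y,y')$ be the diameter.

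The agents are $N=\{1,\ldots,n\}$, where $n\ge2$. Agent $i$ has a type $\theta_i\in T$ and a location $x_i\in G$. We have $T=\{1\}$ in the obnoxious model and $T=\{1,2\}$ in the hybrid model. The benefits from a facility at $y$ are
\[
B(1,x_i,y)=d(x_i,y),\qquad B(2,x_i,y)=D-d(x_i,y).
\]
On an interval these are the benefits used in \cite{FS}. A {\em randomized mechanism} $f$ for $G$ and $n$ maps each profile of reports $(\theta,{\bf x})\in T^n\times G^n$ to a probability distribution on $G$. We omit the types when $T=\{1\}$.

\begin{definition}
The mechanism $f$ is strategyproof if, whenever the profiles $(\theta,{\bf x})$ and $(\theta',{\bf x}')$ differ only in the report of agent $i$,
\[
\mathbb{E}_{Y\sim f(\theta,{\bf x})}[B(\theta_i,x_i,Y)]\ \ge\ \mathbb{E}_{Y\sim f(\theta',{\bf x}')}[B(\theta_i,x_i,Y)].
\]
\end{definition}

The {\em social benefit} of $y$ is $\sum_iB(\theta_i,x_i,y)$. A mechanism is {\em $\rho$-approximate} if, on every profile, its expected social benefit is at least $\frac1\rho$ times the largest social benefit of a point of $G$. Its {\em ratio} is the least such $\rho$, or $\infty$ if there is none. For the obnoxious model we define
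\[
\rho_n=\sup_G\ \inf\{\text{ratio of }f:\ f\text{ is a randomized strategyproof mechanism for $G$ and $n$}\}.
\]

By the triangle inequality, a fair coin toss between two points $y,y'$ gives each type $1$ agent an expected benefit of at least $\frac12d(y,y')$. Taking $d(y,y')=D$ gives the known bound $\rho_n\le2$.

\section{A Randomized Mechanism for the Obnoxious Model}

We first show that the reports can always be put to some use. If the agents are close together, a point far from one of them is far from all of them. If they are spread out and the optimum is close to $nD$, then there are pairs of points almost $D$ apart that a typical agent likes. Letting him choose such a pair helps him and costs the others little. Our mechanism balances these two cases.

\begin{theorem}\label{thm:upper}
Let $T=\{1\}$ and let $G$ be any network. Let $f$ draw an agent $i$ uniformly at random, and then apply one of the following rules, with ties broken in a fixed way:
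\begin{enumerate}
\item With probability $\frac45-\frac1{10n}$, toss a fair coin between two fixed points at distance $D$.
\item With probability $\frac1{10n}$, choose a point farthest from $x_i$.
\item With probability $\frac15$, toss a fair coin between points $y,y'$ that maximize $d(x_i,y)+d(x_i,y')$ subject to $d(y,y')\ge(1-\frac1{4n})D$.
\end{enumerate}
Then $f$ is strategyproof and $(2-\frac2{20n+1})$-approximate.
\end{theorem}

\begin{proof}
The maxima exist because $G$ is compact. An agent's report matters only if he is drawn. In that case each rule gives him his favorite lottery from a set that does not depend on the reports. So $f$ is strategyproof.

Scale the network so that $D=1$. Fix a profile ${\bf x}$ with optimal location $y^*$, and put
\[
r_j=1-d(x_j,y^*)\ge0,\qquad r=\frac1n\sum_jr_j,\qquad s=\frac1{n^2}\sum_{i,j}d(x_i,x_j).
\]
The optimal benefit per agent is $1-r$. Let $q_1,q_2,q_3$ be the expected benefits per agent under the three rules.
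\begin{enumerate}
\item We have already seen that $q_1\ge\frac12$.
\item If $y_i$ is farthest from $x_i$, then $d(x_j,y_i)\ge d(x_i,y_i)-d(x_i,x_j)\ge1-r_i-d(x_i,x_j)$. Averaging over $i$ and $j$ gives $q_2\ge1-r-s$.
\item Let $b_i$ be the expected benefit of agent $i$ under the third rule when he is drawn. We claim that, for every $j$,
\[
b_i\ \ge\ \frac{1-r_i+d(x_i,x_j)}2-2nr_j .
\]
If $r_j\le\frac1{4n}$, this holds because the pair $(y^*,x_j)$ is feasible. Otherwise the right-hand side is at most $\frac12$, and $b_i\ge\frac12$ because a pair at distance $1$ is feasible. Each agent who is not drawn gets at least $\frac12-\frac1{8n}$. Averaging over $i$ and $j$,
\[
q_3\ \ge\ \frac{n-1}n\Big(\frac12-\frac1{8n}\Big)+\frac1n\Big(\frac{1-r+s}2-2nr\Big)\ \ge\ \frac12-\frac1{8n}+\frac{s-r}{2n}-2r .
\]
\end{enumerate}
When we combine the three bounds, the terms in $s$ cancel. The benefit per agent under $f$ is at least
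\[
\frac12+\frac1{40n}-\Big(\frac25+\frac1{5n}\Big)r\ \ge\ \frac{1-r}2+\frac1{40n}\ \ge\ (1-r)\,\frac{20n+1}{40n},
\]
where the first inequality uses $n\ge2$. Finally, $\frac{40n}{20n+1}=2-\frac2{20n+1}$.
\end{proof}

\section{Characterization of Voting Schemes That Avoid Dominated Candidates}

We now leave networks aside for two sections. Let $C$ be a finite nonempty set of {\em candidates}. There is also a null outcome $\bot\notin C$. A {\em valuation} is a vector $u\in\mathbb{R}^C$, which we always extend by $u(\bot)=0$. Write $|p|=\sum_cp_c$ and
\[
S(C)=\{p\in\mathbb{R}^C:\ p\ge0,\ |p|\le1\}.
\]
We read $p\in S(C)$ as a lottery that gives the remaining probability to $\bot$, so its value under $u$ is $u\cdot p$. We let $e_c$ be the unit vector of $c$, and $e_\bot=0$.

\begin{definition}
A scheme on $U\subseteq\mathbb{R}^C$ is a map $F:U^n\to S(C)$. It is $\delta$-strategyproof if
\[
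u_i\cdot F({\bf u})\ \ge\ u_i\cdot F(u_i',{\bf u}_{-i})-\delta
\]
for all ${\bf u}\in U^n$, $i\in N$ and $u_i'\in U$. It is strategyproof if this holds with $\delta=0$.
\end{definition}

We use the following form of Hylland's theorem \cite{Hyl}. A published proof is in \cite[Theorem 1 and the erratum]{DPS}.\footnote{The theorem is usually stated for rules defined only on normalized utility functions. The form given here follows by restricting $h$ to those.}

\begin{theorem}[Hylland]\label{thm:hylland}
Let $O$ be a finite set with $|O|\ge3$, and let $h$ map each profile of $n$ utility functions $O\to\mathbb{R}$ to a lottery on $O$. Suppose that no agent can raise his expected utility by misreporting. Suppose also that $h$ is unanimous: an outcome that is the unique favorite of every agent is chosen with probability $1$. Then there is a probability distribution on $N$ such that, on every profile of injective utility functions with minimum $0$ and maximum $1$, $h$ selects the favorite outcome of an agent drawn from that distribution.
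\end{theorem}

A candidate is {\em dominated} at a profile if there is an outcome, possibly $\bot$, that all agents strictly prefer to it. A valuation is {\em regular} if its values, including the value $0$ at $\bot$, are distinct, and the largest exceeds the smallest by exactly $1$. We write $\tau(v)$ for the favorite outcome of a regular valuation $v$. The next theorem does not assume unanimity, since the scheme may select $\bot$ however much the agents dislike it.

\begin{theorem}\label{thm:char}
Let $A$ be a set of at least two candidates. Let $g$ be a strategyproof scheme on $\mathbb{R}^A$ that always gives probability $0$ to dominated candidates. Then there are $\lambda_1,\ldots,\lambda_n\ge0$ with $\sum_i\lambda_i\le1$ such that $g({\bf v})=\sum_i\lambda_ie_{\tau(v_i)}$ for every profile ${\bf v}$ of regular valuations.
\end{theorem}

\begin{proof}
Fix $\alpha\in A$, and let $V_\alpha$ be the set of valuations whose unique favorite in $A\cup\{\bot\}$ is $\alpha$. On $V_\alpha^n$ all other candidates are dominated, so $g$ is a multiple of $e_\alpha$. Every valuation in $V_\alpha$ is positive at $\alpha$. Hence, by strategyproofness, the multiple does not change when one agent changes his report within $V_\alpha$. It follows that $g=\kappa_\alpha e_\alpha$ on $V_\alpha^n$, for a constant $\kappa_\alpha$.

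For $t>0$, let $z=(1,\ldots,1)+te_\alpha\in V_\alpha$. Start from any profile ${\bf v}$, and replace the reports by $z$ one at a time. Strategyproofness for an agent with true valuation $z$ shows that $z\cdot g$ never decreases. Thus
\[
|g({\bf v})|\ \le\ z\cdot g({\bf v})\ \le\ z\cdot g(z,\ldots,z)=(1+t)\kappa_\alpha .
\]
Letting $t\to0$, we get $\kappa_\alpha=\max_{\bf v}|g({\bf v})|$. This number does not depend on $\alpha$; call it $\kappa$. If $\kappa=0$, we take all $\lambda_i=0$.

Suppose $\kappa>0$, and let $O=A\cup\{\bot\}$. Given utility functions $w_i:O\to\mathbb{R}$, put $v_i=w_i-w_i(\bot)$. Let $h({\bf w})$ be the lottery $g({\bf v})/\kappa$, which lies in $S(A)$. Its value to agent $i$ is $w_i(\bot)+v_i\cdot g({\bf v})/\kappa$, so $h$ is strategyproof. If all agents have the unique favorite $\alpha\in A$, then $h$ chooses $\alpha$, because $\kappa_\alpha=\kappa$. If they all have the unique favorite $\bot$, then every candidate is dominated, and $h$ chooses $\bot$. So Theorem \ref{thm:hylland} applies to $h$. Every regular valuation equals $w-w(\bot)$ for an injective $w$ with minimum $0$ and maximum $1$. We may therefore take the $\lambda_i$ to be Hylland's probabilities multiplied by $\kappa$.
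\end{proof}

\section{Lower Bounds on Voting Schemes}

We next drop the assumption about dominated candidates. With enough candidates, every strategyproof scheme sometimes does poorly even though one candidate is almost perfect for everybody. To apply this to networks, we need it for a finite set of valuations and with a little slack in the incentive constraints.

\begin{theorem}\label{thm:voting}
Let $n\ge2$, $0<a<1$ and $\epsilon>0$. There are a finite set $C$, a finite set $U\subseteq[-a,1-a]^C$ and a number $\delta>0$ with the following property. For every $\delta$-strategyproof scheme $F$ on $U$, there is a profile ${\bf u}\in U^n$ such that:
\begin{enumerate}
\item some $c\in C$ has $u_i(c)\ge1-a-\epsilon$ for all $i\in N$;
\item $\sum_iu_i\cdot F({\bf u})<\max\{0,1-na\}+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $W=\max\{0,1-na\}$. Call a profile {\em agreeable} if its entries lie in $[-a,1-a]$ and it satisfies the first condition. Call a scheme {\em good} if $\sum_iu_i\cdot F({\bf u})\ge W+\epsilon$ on every agreeable profile in its domain. Suppose the theorem is false. Then for all finite $C$ and $U\subseteq[-a,1-a]^C$, and all $\delta>0$, there is a good $\delta$-strategyproof scheme on $U$. We reach a contradiction in five steps.

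\medskip\noindent{\em Step 1: exact and neutral schemes.} Fix $C$ and let $Q=[-a,1-a]^C$. The space of all maps $Q^n\to S(C)$ is compact in the product topology. For finite $U\subseteq Q$ and $\delta>0$, the maps whose restriction to $U^n$ is good and $\delta$-strategyproof form a nonempty closed set. Finitely many of these sets always intersect: take the union of the sets $U$ and the least $\delta$. So they all intersect, which gives a good strategyproof scheme $F$ on $Q$.

Extend $F$ to $\mathbb{R}^C$ by first dividing each report by the least number $t\ge1$ that brings it into $Q$. Such a number exists because $0$ is interior to $Q$. Positive scaling does not change preferences, so the extension is strategyproof.

Now replace $F$ by the average of the schemes ${\bf u}\mapsto\sigma^{-1}F(\sigma u_1,\ldots,\sigma u_n)$ over all permutations $\sigma$ of the coordinates. Each of these schemes is good and strategyproof, and hence so is the average. The average is also {\em neutral}, meaning that it commutes with permutations of $C$. Thus, for every $C$, there is a good, neutral, strategyproof scheme on $\mathbb{R}^C$.

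\medskip\noindent{\em Step 2: a candidate below many identical ones is rarely chosen.} Let $F$ be neutral and strategyproof on $\mathbb{R}^C$. Fix a profile ${\bf u}$, a nonempty set $K\subseteq C$ on which each $u_i$ is constant, and a candidate $c\notin K$. Suppose that $u_i(c)\le u_i(c')$ for all $i\in N$ and $c'\in K$. We claim that
\begin{equation}\label{eq:copies}
F_c({\bf u})\le\frac1{|K|}.
\end{equation}
Adding the two incentive constraints between reports $u_i$ and $u_i'$ gives
\[
(u_i'-u_i)\cdot\big(F(u_i',{\bf u}_{-i})-F({\bf u})\big)\ge0 .
\]
So $F_c$ does not decrease when one agent raises his value for $c$ and changes nothing else. Let the agents, one after another, raise their values for $c$ to their values on $K$. At the final profile, neutrality gives all members of $K\cup\{c\}$ the same probability. This proves \eqref{eq:copies}.

\medskip\noindent{\em Step 3: lotteries as candidates.} Let $A=\{0,1,\ldots,n\}$. For an integer $m\ge1$, put
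\[
P_m=\{p\in S(A):\ mp\text{ is an integer vector}\},\qquad L=m|P_m|.
\]
Form a set $C_m$ that contains, for each $p\in P_m$, exactly $L^{m(1-|p|)}$ candidates with {\em label} $p$. Write $p(c)$ for the label of $c$. Let $F^m$ be a scheme on $\mathbb{R}^{C_m}$ as in Step 1. Lift each $v\in\mathbb{R}^A$ to the valuation $\hat v(c)=v\cdot p(c)$ on $C_m$, and define a scheme on $\mathbb{R}^A$ by
\[
g^m({\bf v})=\sum_{c\in C_m}F^m_c(\hat v_1,\ldots,\hat v_n)\,p(c).
\]
For every $w\in\mathbb{R}^A$ we have
\begin{equation}\label{eq:lift}
w\cdot g^m({\bf v})=\hat w\cdot F^m(\hat v_1,\ldots,\hat v_n).
\end{equation}
In particular, $g^m$ is strategyproof.

\medskip\noindent{\em Step 4: dominated candidates disappear.} Fix a profile ${\bf v}$ and a candidate $\alpha\in A$ that is dominated by $\beta\in A\cup\{\bot\}$. If $\beta=\bot$, let $r=1$. Otherwise, choose an integer $r\ge1$ so large that
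\[
r\big(v_i(\beta)-v_i(\alpha)\big)\ge v_i(\beta)\qquad\text{for all }i.
\]
This inequality holds in the case $\beta=\bot$ as well, and $r$ does not depend on $m$. For $p\in P_m$ with $p_\alpha\ge\frac rm$, let
\[
p'=p-\frac rm\,e_\alpha+\frac{r-1}m\,e_\beta .
\]
In both cases $p'\in P_m$, $|p'|=|p|-\frac1m$, and $v_i\cdot p'\ge v_i\cdot p$ for all $i$.

There are $L$ times as many candidates with label $p'$ as with label $p$. Apply \eqref{eq:copies} to each candidate with label $p$, taking for $K$ the candidates with label $p'$. It follows that, at the lifted profile, the candidates with label $p$ have total probability at most $\frac1L$. The labels with $p_\alpha<\frac rm$ contribute at most $\frac rm$ to $g^m_\alpha({\bf v})$ in total. Therefore
\[
g^m_\alpha({\bf v})\ \le\ \frac rm+\frac{|P_m|}L\ =\ \frac{r+1}m .
\]
Let $g$ be a cluster point of the sequence $(g^m)$ in the compact space of all maps $(\mathbb{R}^A)^n\to S(A)$. Strategyproofness is a closed condition, so $g$ is strategyproof. By the last bound, $g$ gives probability $0$ to every dominated candidate at every profile. Thus Theorem \ref{thm:char} applies to $g$.

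\medskip\noindent{\em Step 5: the contradiction.} Choose $0<\eta<\min\{a,1-a,\frac\epsilon n\}$. For $i\in N$, let
\[
v_i(i)=1-a,\qquad v_i(0)=1-a-\eta,
\]
and let the values $v_i(j)$ for $j\in N\setminus\{i\}$ be distinct numbers in $[-a,-a+\eta]$, the least of which is $-a$. Each $v_i$ is regular, with $\tau(v_i)=i$. Each candidate $j\in N$ has total value at most $1-na+(n-1)\eta$. So Theorem \ref{thm:char} gives
\[
\sum_iv_i\cdot g({\bf v})\ \le\ W+(n-1)\eta\ <\ W+\epsilon .
\]
On the other hand, the lifted profile is agreeable for every $m$. Its entries are convex combinations of $0$ and entries of the $v_i$, and all agents value the candidate with label $e_0$ at $1-a-\eta$. Since $F^m$ is good, \eqref{eq:lift} gives $\sum_iv_i\cdot g^m({\bf v})\ge W+\epsilon$ for all $m$. The same inequality then holds for $g$, a contradiction.
\end{proof}

\section{Lower Bounds on Randomized Mechanisms}

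We would like to realize the valuations of Theorem \ref{thm:voting} as distances. A mechanism on a network has two options that a voting scheme lacks: it can use the interiors of edges, and it can use the points where agents may be located. We first make the former harmless, by building a network in which every point acts almost like a lottery over a given finite set.\footnote{The construction is a discrete version of the usual transportation metric on probability distributions.}

\begin{theorem}\label{thm:network}
Let $(Z,d)$ be a finite metric space of diameter $\Delta>0$, and let $\gamma>0$. There is a network $G$ that contains $Z$ isometrically and has diameter at most $\Delta+\gamma$, together with a measurable map from points $y\in G$ to probability distributions $\mu_y$ on $Z$, such that
\[
\big|\,d(z,y)-\mathbb{E}_{X\sim\mu_y}[d(z,X)]\,\big|\le\gamma\qquad\text{for all }z\in Z,\ y\in G.
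\]
\end{theorem}

\begin{proof}
Take an integer $q\ge\Delta/\gamma$, and let the vertex set be $Z^q$. If two tuples differ in exactly one coordinate, where their entries are $z$ and $z'$, join them by an edge of length $d(z,z')/q$. The distance between vertices $(z_j)$ and $(z_j')$ is $\frac1q\sum_jd(z_j,z_j')$. Indeed, changing the coordinates one at a time gives a path of this length, and the triangle inequality in each coordinate rules out a shorter one. So $z\mapsto(z,\ldots,z)$ is an isometric embedding.

Any two vertices are within distance $\Delta$, and every point of $G$ is within $\frac\Delta{2q}\le\frac\gamma2$ of a vertex. This bounds the diameter. Given $y$, take a nearest vertex, with ties broken by a fixed order, and let $\mu_y$ be the distribution of a uniformly random coordinate of that vertex. Then $\mathbb{E}_{X\sim\mu_y}[d(z,X)]$ is exactly the distance from $z$ to that vertex, which is within $\frac\gamma2$ of $d(z,y)$.
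\end{proof}

To deal with the second option, we provide many sites for each valuation, all at the same distance from one another. A facility at one of these sites then acts almost like the null outcome.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and every $\rho<2-\frac1n$, there is a network on which every randomized strategyproof mechanism for $n$ agents has ratio greater than $\rho$, even when $T=\{1\}$.
\end{theorem}

\begin{proof}
A mechanism for the hybrid model can be restricted to type $1$ reports, so assume $T=\{1\}$. Fix $\epsilon>0$, and take $C,U,\delta$ from Theorem \ref{thm:voting} with $a=\frac1n$. Choose an integer $k\ge1$ and $0<\gamma\le\epsilon$ such that $\frac1k+2\gamma\le\delta$.

Let $Z$ consist of the candidates in $C$ and the {\em sites} $(u,\ell)\in U\times\{1,\ldots,k\}$. Put
\[
d\big((u,\ell),c\big)=1+u(c),
\]
and let any two distinct sites, and any two distinct candidates, be at distance $1$. A triangle in $Z$ has side lengths $1$, $1+s$ and $1+s'$ for some $s,s'\in[-\frac1n,1-\frac1n]$. As $n\ge2$, we have $|s-s'|\le1\le2+s+s'$, so $d$ is a metric. If we set $u(X)=0$ whenever $X$ is a site, then for all $X\in Z$,
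\begin{equation}\label{eq:dist}
d\big((u,\ell),X\big)=1+u(X)-{\bf 1}[X=(u,\ell)].
\end{equation}
Let $G$ be the network that Theorem \ref{thm:network} gives for $Z$ and $\gamma$, and let $f$ be any randomized strategyproof mechanism on $G$.

We define a scheme $F$ on $U$. Given ${\bf u}\in U^n$, draw $\ell_1,\ldots,\ell_n$ independently and uniformly from $\{1,\ldots,k\}$. Then draw $Y\sim f((u_1,\ell_1),\ldots,(u_n,\ell_n))$ and $X\sim\mu_Y$. Let $F_c({\bf u})=\Pr[X=c]$ for $c\in C$. By \eqref{eq:dist}, the benefit of a truthful agent $i$ at $(u_i,\ell_i)$, averaged over all these draws, is at most
\begin{equation}\label{eq:truth}
1+u_i\cdot F({\bf u})+\gamma .
\end{equation}
Suppose that he reports $(u_i',\ell')$ instead, where $u_i'\in U$ and $\ell'$ is a new independent uniform index. The resulting point $X$ is independent of $\ell_i$, so it equals $(u_i,\ell_i)$ with probability at most $\frac1k$. By \eqref{eq:dist}, his average benefit is now at least
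\[
1+u_i\cdot F(u_i',{\bf u}_{-i})-\frac1k-\gamma .
\]
Since $f$ is strategyproof, the misreport is unprofitable for every choice of the indices, and hence also on average. Comparing the two bounds shows that $F$ is $\delta$-strategyproof.

Let ${\bf u}$ and $c$ be the profile and the candidate that Theorem \ref{thm:voting} provides for $F$. Here $1-na=0$, so $\sum_iu_i\cdot F({\bf u})<\epsilon$. Summing \eqref{eq:truth} over the agents, we find indices $\ell_1,\ldots,\ell_n$ for which the expected social benefit of $f$ is at most $n+(n+1)\epsilon$. On that same profile, every agent is at distance at least $2-\frac1n-\epsilon$ from $c$. So the ratio of $f$ is at least
\[
\frac{2n-1-n\epsilon}{n+(n+1)\epsilon},
\]
which exceeds $\rho$ if $\epsilon$ was chosen small enough.
\end{proof}

Together with Theorem \ref{thm:upper}, this yields:

\begin{corollary}\label{cor:main}
For every $n\ge2$,
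\[
2-\frac1n\ \le\ \rho_n\ \le\ 2-\frac2{20n+1}.
\]
In particular, $\sup_n\rho_n=2$.
\end{corollary}

The lower bound exceeds $\frac32$ from three agents on, and $\frac{23}{13}$ from five agents on.

\section{Multiple Locations Per Agent in the Hybrid Model}

We end with the generalized model of \cite{FS}. Agent $i$ has one type $\theta_i$ and $k_i$ locations $z^i_1,\ldots,z^i_{k_i}$. The number $k_i$ is public, but he may misreport his type and all of his locations at once. His benefit from $y$ is $\sum_jB(\theta_i,z^i_j,y)$, and the social benefit is again the sum over the agents.

When $T=\{1\}$, the coin toss still gives each location at least $\frac D2$. By Theorem \ref{thm:lower}, $2$ therefore remains the optimal constant. With both types the coin toss is still $2$-approximate on an interval, where it gives each location exactly $\frac D2$. On general networks, however, no constant is attainable.

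\begin{theorem}\label{thm:multi}
Let $n\ge2$, and consider the hybrid model with multiple locations per agent. On every network, choosing a favorite point of a uniformly random agent is strategyproof and $n$-approximate. Conversely, for every $\rho<n$ there are a network and an integer $k$ such that every randomized strategyproof mechanism for $n$ agents with $k$ locations each has ratio greater than $\rho$. This holds even if all agents are known to be of type $2$.
\end{theorem}

\begin{proof}
An agent's report matters only when he is drawn, and then the truth gets him a favorite point. So the mechanism is strategyproof. Benefits are nonnegative, so each agent gets in expectation at least $\frac1n$ of his largest possible benefit. This gives the ratio $n$.

For the lower bound, fix $0<\epsilon<\frac12$, and take $C,U,\delta$ from Theorem \ref{thm:voting} with $a=\epsilon$. Choose $k\ge2$ and $\gamma>0$ such that $\frac2k+\gamma\le\min\{\frac\delta2,\epsilon\}$. Let $Z$ again consist of $C$ and the sites $U\times\{1,\ldots,k\}$. This time put
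\[
d\big((u,\ell),c\big)=2-u(c),
\]
and let all other pairs of distinct points be at distance $2$. A triangle has side lengths $2$, $2-s$ and $2-s'$ with $s,s'\in[-\epsilon,1-\epsilon]$. Since $|s-s'|\le2\le4-s-s'$, this is a metric. Let $G$ be the network that Theorem \ref{thm:network} gives for $Z$ and $\gamma$. Its diameter is $D=2+b$ for some $0\le b\le2\epsilon$.

Represent $u\in U$ by a type $2$ agent with locations $(u,1),\ldots,(u,k)$. With $u(X)=0$ for sites as before, his benefit per location from a point $X\in Z$ is
\[
D-\frac1k\sum_{\ell=1}^kd\big((u,\ell),X\big)=b+u(X)+\frac2k\,{\bf 1}\big[X\in\{u\}\times\{1,\ldots,k\}\big].
\]
Let $f$ be a randomized strategyproof mechanism on $G$. Given ${\bf u}\in U^n$, run $f$ on the reports that represent $u_1,\ldots,u_n$ to get a point $Y$, draw $X\sim\mu_Y$, and let $F_c({\bf u})=\Pr[X=c]$. Whatever profile ${\bf u}'\in U^n$ is reported, the agent who represents $u$ has an expected benefit per location within $\frac2k+\gamma$ of $b+u\cdot F({\bf u}')$. Hence $F$ is $\delta$-strategyproof.

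Take ${\bf u}$ and $c$ from Theorem \ref{thm:voting}. On the corresponding profile, the expected social benefit of $f$, divided by $k$, is at most
\[
nb+(1+\epsilon)+n\epsilon\ \le\ 1+(3n+1)\epsilon .
\]
The social benefit of $c$, divided by $k$, is at least $n(1-2\epsilon)$. So the ratio of $f$ is at least $\frac{n(1-2\epsilon)}{1+(3n+1)\epsilon}$, which exceeds $\rho$ if $\epsilon$ was chosen small enough.
\end{proof}

\section{Future Research}

Our hard networks come from a compactness argument, and it would be useful to know how large a network must be before the ratio comes close to $2$. Corollary \ref{cor:main} also leaves open the constant in the $\Theta(\frac1n)$ term. Our construction does not apply to intervals, trees or cycles, so it does not improve the bound $\frac2{\sqrt3}$ on an interval. For the hybrid model on networks with one location per agent, our results place the optimal ratio only between $2-\frac1n$ and $n$. Finally, we do not know whether the deterministic ratio of $4$ obtained in \cite{CYZ} for general networks is optimal.

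\end{document}
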